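\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Binary segmentation with Fr\'echet means]{Consistency of binary segmentation with Fr\'echet means characterizes Hilbert space among straight spaces and complete manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rice and Zhang proved that binary segmentation with the norm of the CUSUM process is consistent for Hilbert space valued data. That norm is a weighted distance between two sample means, so the procedure is defined in any metric space with Fr\'echet means. We show that it is inconsistent on every complete Riemannian manifold other than Euclidean space. The same holds on every non-Hilbert member of a class of metric spaces, called straight, which contains the uniformly convex Banach spaces and the geodesically complete Hadamard spaces. In each case a fixed mean sequence with at most three changes defeats every threshold under all sufficiently small noise. In contrast, consistency persists for independent data in a small enough ball of a manifold. For one change in three-dimensional hyperbolic space, with independent, bounded, isotropic errors, we find the exact noise level above which a large off-centre jump produces order $\log n$ estimated change points.
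\end{abstract}
\maketitle

\section{Introduction}

Functional observations are usually modelled as elements of a Hilbert space, but many of them carry a different geometry. Normalized curves lie on a sphere, planar landmark shapes lie on a curved manifold, and covariances are often compared in the affine-invariant or Wasserstein metric. In such spaces the average is replaced by the Fr\'echet mean, which minimizes the sum of squared distances to the data. See \cite{sturm} for its theory in Hadamard spaces, that is, complete geodesic spaces of global nonpositive curvature.

Several change point methods have been built from Fr\'echet means. \cite{tucker} insert them into the functional CUSUM process, and \cite{wang} monitor the geodesic distance between two running means on a manifold. \cite{dubey} use a scan based on Fr\'echet variances, while \cite{jiang} and \cite{zhang} develop self-normalized procedures for dependent metric space valued data.

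The usual way of passing from one change to several is binary segmentation, which goes back to \cite{vostrikova}. Its theory for scalar data is developed in \cite{venkatraman} and \cite{fryzlewicz}. \cite{rice} proved consistency in an arbitrary separable Hilbert space, with a growing number of changes and linear process errors. Later work in linear spaces includes \cite{bastian}, who apply binary segmentation to continuous curves, and \cite{kutta}, who give a multiscale method for Banach spaces. The proofs of Venkatraman and of Rice and Zhang rest on one deterministic fact: without noise, the CUSUM statistic is maximized at a true change point. Binary segmentation can fail even on the real line if the statistic is self-normalized \citep{zhao}. We know of no result that says in which geometries the ordinary statistic keeps this property.

This note shows that, when the statistic is computed from Fr\'echet means, Rice and Zhang reached the limit of generality within two large classes of spaces. Among straight metric spaces, defined in Section \ref{main}, the procedure can be consistent for all mean sequences only in Hilbert spaces. Among complete Riemannian manifolds it can be so only in Euclidean spaces. No sign condition on the curvature is needed. We also show that their conclusion remains valid for independent data in a small ball of any manifold, and we locate the transition from success to failure in a single change model on hyperbolic space.

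The main step is to read off geometry from the behaviour of the algorithm. Success with two changes forces all Busemann functions to be convex. Success with three forces them to be concave, and then yields the parallelogram law. The passage from affine functions to a normed space is an idea from \cite{hitzelberger}, applied to Busemann functions in \cite{foertsch}; we need only an elementary case.

Section \ref{main} describes the procedure and states the results, which are proved in Section \ref{proofs}.

\section{Problem Statement and Main Results}\label{main}

Let $(\X,d)$ be a complete metric space. A Fr\'echet mean of a finite measure $P$ is a minimizer of the Fr\'echet function $a\mapsto\int d(a,x)^2P(dx)$. We assume throughout that every finite sample has at least one. Manifolds are smooth, connected, finite dimensional and without boundary.

We observe $X_1,\dots,X_n\in\X$, and the location of $X_i$ is
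\[
\nu_i=\mu_j\quad\text{for } v_j<i\le v_{j+1},\qquad 0=v_0<v_1<\dots<v_{m}<v_{m+1}=n .
\]
In the probabilistic models below, $\nu_i$ is the Fr\'echet mean of the law of $X_i$. Let $\bar X_{l,u}$ be a Fr\'echet mean of $X_{l+1},\dots,X_u$. For a fixed $\gamma\in(0,1)$ and $l<k<u$, put
\begin{equation}\label{cusum}
\cS_{l,u}^k=\sqrt{u-l}\,\left[\frac{(k-l)(u-k)}{(u-l)^2}\right]^{\gamma} d(\bar X_{l,k},\bar X_{k,u}).
\end{equation}
For $\gamma=1/2$ and a Hilbert space, this is exactly the norm of the CUSUM process of \cite{rice}. We allow other $\gamma$ to show that changing the exponent does not remove the obstruction.

The routine BINSEG$(l,u,\xi_n)$ stops if $u-l\le1$ or $\max_k\cS^k_{l,u}\le\xi_n$. Otherwise it records a maximizer $\hat k$ and calls itself on $(l,\hat k)$ and $(\hat k,u)$. Let $\hat v_1<\dots<\hat v_{\hat m_n}$ be the output of BINSEG$(0,n,\xi_n)$. The following conditions, in which $m$ may depend on $n$, are those of Rice and Zhang.

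\begin{assumption}\label{signal}
For constants $\Delta,c_1>0$ and $0\le\omega<1/8$, all jumps satisfy $d(\mu_{j-1},\mu_j)\ge\Delta$ and all spacings satisfy $v_{j+1}-v_j\ge\delta_n=c_1n^{1-\omega}$.
\end{assumption}

\begin{assumption}\label{threshold}
$\gamma=1/2$, and $n^{3/8+e}<\xi_n<n^{1/2-\omega-e}$ for some $e>0$.
\end{assumption}

Put $f_n=n^{5/8+\omega}\log n$ and
\[
\mathcal B_n=\{\hat m_n=m,\ |\hat v_j-v_j|\le f_n\text{ for all }j\}.
\]
Theorem 2.1 of \cite{rice} gives $Pr(\mathcal B_n)\to1$ under these assumptions when $\X$ is a separable Hilbert space, the means are bounded, and the errors form an invertible linear process with geometrically decaying coefficients and sub-exponential norm. Our examples violate this conclusion in the following strong sense.

\begin{definition}
A \emph{configuration} consists of fractions $0<\theta_1<\dots<\theta_m<1$, $m\ge1$, and points $\mu_0,\dots,\mu_m$ with $\mu_{j-1}\ne\mu_j$, none depending on $n$. Its change points are $v_j=\lfloor n\theta_j\rfloor$. It is \emph{misleading} if there is an $\eta>0$ such that the following holds for all large $n$. Whenever
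\begin{equation}\label{small}
\frac1n\sum_{i=1}^n d(X_i,\nu_i)^2\le\eta^2,
\end{equation}
and however the sample means are chosen, every maximizer of $\cS_{0,n}^k$ is at distance at least $\eta n$ from each of $v_1,\dots,v_m$.
\end{definition}

Every configuration satisfies Assumption \ref{signal} with $\omega=0$. If it is misleading and \eqref{small} holds, the algorithm either returns nothing or returns a point far from all the changes. Hence $Pr(\mathcal B_n)\to0$ for every threshold, even one chosen from the data, and for every noise that satisfies \eqref{small} with probability tending to one.

For an illustration, glue three half-lines at a common origin. Place $\mu_0,\mu_1,\mu_2$ on different half-lines, at distances $1,1,2$ from the origin, and take $\theta_1=0.1$, $\theta_2=0.2$ and $\gamma=1/2$. Without noise, $n^{-1}(\cS^k_{0,n})^2$ equals $0.64$ at both change points and $0.84$ at $k=0.3n$. The left mean stays at the origin for $0.2n\le k\le0.3n$ while the weight grows. This is the stickiness of Fr\'echet means studied by \cite{hotz}. Our first two theorems show that neither branching nor negative curvature is needed.

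\begin{definition}
A \emph{line} is an isometric embedding of $\mathbb R$, and a \emph{ray} is an isometric embedding of $[0,\infty)$. A measure is \emph{well posed} if every minimizing sequence of its Fr\'echet function converges. The space $\X$ is \emph{straight} if any two distinct points lie on a line and every measure supported on two points is well posed.
\end{definition}

The name is borrowed from Busemann, but we do not require local compactness. Uniformly convex Banach spaces, such as $L^p$ for $1<p<\infty$, are straight. So are Hadamard spaces whose geodesics extend to lines, such as hyperbolic spaces, trees without leaves, and positive definite matrices with the affine-invariant metric.

\begin{theorem}\label{thm-straight}
Let $\gamma\in(0,1)$. A straight space has no misleading configuration if and only if it is isometric to a Hilbert space. Every other straight space has a misleading configuration with at most three change points, and the number three cannot be lowered in general.
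\end{theorem}

\begin{theorem}\label{thm-manifold}
Let $\gamma\in(0,1)$. A complete Riemannian manifold has no misleading configuration if and only if it is isometric to a Euclidean space. Every other complete Riemannian manifold has one with at most three change points.
\end{theorem}

Theorem \ref{thm-manifold} covers spheres, flat tori, and a plane with an arbitrarily slight bump. The constructions also apply to two spaces of interest in functional data analysis that belong to neither class.

\begin{proposition}\label{examples}
Let $\gamma\in(0,1)$. There are misleading configurations with two change points on the unit sphere of $L^2[0,1]$ with the arc length metric, and on the $2\times2$ covariance matrices with the Bures--Wasserstein metric.
\end{proposition}

On a manifold the obstruction disappears at small scales. The next result assumes independence, and otherwise keeps the spacing, threshold and rate of Rice and Zhang.

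\begin{theorem}\label{thm-local}
For each point $p$ of a complete Riemannian manifold there is an $\epsilon>0$ with the following property. Let the $X_i$ be independent with $d(X_i,p)\le\epsilon$, and for each $j$ let those with $v_j<i\le v_{j+1}$ have a common law with Fr\'echet mean $\mu_j$. Under Assumptions \ref{signal} and \ref{threshold}, $Pr(\mathcal B_n)\to1$.
\end{theorem}

With dispersed errors, even a single change can defeat the procedure. Let $\mathbb H^3$ be three-dimensional hyperbolic space of curvature $-1$.

\begin{theorem}\label{thm-hyp}
Consider a configuration in $\mathbb H^3$ with one change, at $\lfloor n\theta\rfloor$, of size $D=d(\mu_0,\mu_1)$. Let the $X_i$ be independent, each obtained by moving from $\nu_i$ in a uniformly random direction through an independent distance with the law of a fixed bounded variable $R$. Put $\kappa=\mathbb E[R\coth R]-1$, and let Assumption \ref{threshold} hold with $\omega=0$.
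\begin{enumerate}
\item[(i)] If $\kappa\,|\theta-1/2|<3/4$, then $Pr(\mathcal B_n)\to1$ for every $D>0$.
\item[(ii)] If $\kappa\,|\theta-1/2|>3/4$, then for every sufficiently large $D$ there are $c,C>0$ such that $Pr(c\log n\le\hat m_n\le C\log n)\to1$.
\end{enumerate}
In particular, $Pr(\mathcal B_n)\to1$ for all $\theta$ and $D$ if and only if $\mathbb E[R\coth R]\le5/2$.
\end{theorem}

\begin{remark}
The negative results concern the statistic \eqref{cusum}, and do not say that the changes cannot be estimated. In a normed space one may use linear averages in place of Fr\'echet means, and the noiseless statistic is then maximized at a change point. In any metric space one may use $W_{l,u}-W_{l,k}-W_{k,u}$, where $W_{l,u}=\min_a\sum_{l<i\le u}d(a,X_i)^2$. In a Hilbert space this equals $(\cS^k_{l,u})^2$ with $\gamma=1/2$. Without noise it is always convex between change points, because $W_{l,k}$ and $W_{k,u}$ are minima of affine functions of $k$ there. Such convexity arguments are familiar for decision trees \citep{fayyad}.
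\end{remark}

\section{Proofs}\label{proofs}

\subsection{Construction of misleading configurations}

We place all the changes early in the sample, so that the right-hand mean is nearly constant. A \emph{pattern} consists of times $0=t_0<t_1<\dots<t_m$ and points $\mu_0,\dots,\mu_m$ with $\mu_{j-1}\neq\mu_j$. Write $z=\mu_m$. For $0<t\le t_m$ put
\[
F_t(a)=\sum_{j=0}^{m-1}\bigl|(t_j,t_{j+1}]\cap(0,t]\bigr|\,d(a,\mu_j)^2,
\]
where $|\cdot|$ is length. Let $G^+(t)$ and $G^-(t)$ be the supremum and infimum of all limit points of $t^\gamma d(a_i,z)$, over all minimizing sequences $(a_i)$ of $F_t$. We write $G(t)$ when they agree.

\begin{lemma}\label{reduction}
If $G^-(t^*)>\max_{1\le j\le m}G^+(t_j)$ for some $t^*\in(0,t_m)$, then the configuration with $\theta_j=t_j/T$ is misleading for all large $T$.
\end{lemma}

\begin{proof}
Fix $T>t_m$. Take any sequence of samples with $n\to\infty$ along which the left side of \eqref{small} tends to zero, and let $k/n\to t/T$ with $0<t\le t_m$.

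Let $\rho_{l,u}(a)$ be the root mean square distance from $a$ to $X_{l+1},\dots,X_u$. Minkowski's inequality gives
\[
d(\bar X_{l,u},z)\le\rho_{l,u}(\bar X_{l,u})+\rho_{l,u}(z)\le2\rho_{l,u}(z).
\]
It also shows that replacing each $X_i$ by $\nu_i$ changes $\rho_{0,k}$ and $\rho_{k,n}$ by $o(1)$, uniformly in $a$. Thus $\bar X_{0,k}$ stays bounded, and $\rho_{0,k}^2\to F_t/t$ uniformly on bounded sets. It follows that $\bar X_{0,k}$ is a minimizing sequence of $F_t$. Moreover,
\[
d(\bar X_{k,n},z)\le2\max_jd(\mu_j,z)\sqrt{t_m/(T-t_m)}+o(1).
\]
Hence all limit points of $T^\gamma n^{-1/2}\cS^k_{0,n}$ lie in $[G^-(t)-\zeta_T,\,G^+(t)+\zeta_T]$, where $\zeta_T$ depends only on $T$, $\gamma$ and the pattern, and $\zeta_T\to0$ as $T\to\infty$.

Choose $T$ with $2\zeta_T<G^-(t^*)-\max_jG^+(t_j)$. If the configuration were not misleading, there would be a sequence of samples as above with maximizers $\hat k$ satisfying $\hat k/n\to t_j/T$ for some $j$. The statistic at $\lfloor nt^*/T\rfloor$ would then eventually exceed the statistic at $\hat k$, a contradiction.
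\end{proof}

For a ray $\tau$, the function $d(a,\tau(L))-L$ decreases, as $L\to\infty$, to the \emph{Busemann function} $b_\tau(a)$. This is $1$-Lipschitz, and $b_\tau(\tau(s))=-s$. We also use the following consequence of the triangle inequality. For masses $p$ at $x$ and $q$ at $y$, the point at fraction $q/(p+q)$ along a shortest path from $x$ to $y$ is a Fr\'echet mean.

\begin{lemma}\label{two}
Let $\sigma$ and $\tau$ be rays, and suppose that measures supported on two points of $\sigma$ are well posed. Put $g=b_\tau\circ\sigma$. If
\[
g(s_1)+cs_1>\max\{g(0),\,g(s_2)+cs_2\}
\]
for some $c>0$ and $0<s_1<s_2$, then there is a misleading configuration with two change points.
\end{lemma}

\begin{proof}
For large $L$ take $\mu_0=\sigma(0)$, $\mu_1=\sigma(L)$ and $z=\tau(cL/\gamma)$, with $t_1=1$ and $t_2=(1-s_2/L)^{-1}$. At time $t=(1-s/L)^{-1}$, $0\le s\le s_2$, the minimizer of $F_t$ is $\sigma(s)$. So, as $L\to\infty$,
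\[
G(t)=(1-s/L)^{-\gamma}\bigl(cL/\gamma+g(s)+o(1)\bigr)=cL/\gamma+g(s)+cs+o(1).
\]
The inequality of Lemma \ref{reduction} therefore holds with $t^*=(1-s_1/L)^{-1}$. Finally $\mu_1\ne z$, since otherwise $G(t)=Lt^{\gamma-1}$ would be decreasing.
\end{proof}

For distinct points $x,y$ of a straight space, with midpoint $o$, define
\[
H(a)=\tfrac14d(a,x)^2+\tfrac14d(a,y)^2-\tfrac18d(x,y)^2 .
\]
Then $H\ge0=H(o)$. In a Hilbert space $H(a)=\|a-o\|^2/2$, and \eqref{key} below is an equality.

\begin{lemma}\label{three}
Suppose that $\X$ is straight and has no misleading configuration with three change points. Then for all $x\ne y$, every ray $\tau$ and all $s\ge0$,
\begin{equation}\label{key}
\Phi(s):=\inf_a\{H(a)+s\,b_\tau(a)\}\le s\,b_\tau(o)-s^2/2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $b=b_\tau$ and $\bar b=(b(x)+b(y))/2$. Since $b$ is $1$-Lipschitz, $H(a)\ge\frac12(b(a)-\bar b)^2-\frac18d(x,y)^2$. Hence, for all real $s$,
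\begin{equation}\label{lower}
\Phi(s)\ge s\bar b-s^2/2-d(x,y)^2/8 .
\end{equation}
So $\Phi$ is finite and concave on $\mathbb R$, and therefore locally Lipschitz, with $\Phi(0)=0$. Taking $a=\tau(s)$ gives
\begin{equation}\label{upper}
\Phi(s)\le-s^2/2+O(s),\qquad s\to\infty .
\end{equation}

Suppose that \eqref{key} fails. Then $\Phi'(s_1)+s_1>b(o)$ at some point of differentiability $s_1>0$. Choose $c\in(\gamma,1)$ with $\Phi'(s_1)+cs_1>b(o)$. There is a point of differentiability $s_2>s_1$ with $\Phi'(s_2)+cs_2<b(o)$. Otherwise integration would give $\Phi(s)\ge-cs^2/2-O(s)$, contrary to \eqref{upper}.

For large $L$, put $L'=cL/\gamma>L$ and consider the pattern
\[
(\mu_0,\mu_1,\mu_2,z)=(x,\,y,\,\tau(L),\,\tau(L')),\qquad (t_1,t_2,t_3)=(1/2,\,1,\,1+s_2/L).
\]
Well-posedness gives, as $L\to\infty$,
\begin{equation}\label{ends}
G(t_1)=2^{-\gamma}L'+O(1),\qquad G(t_2)=L'+b(o)+o(1).
\end{equation}

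Now let $s\in\{s_1,s_2\}$ and write $b_L(a)=d(a,\tau(L))-L$. Up to an additive constant, $\frac12F_{1+s/L}$ equals
\[
J_L=H+s\,b_L+\frac{s}{2L}\,b_L^2 .
\]
We have $J_L\ge H+sb_L\ge H+sb\ge\Phi(s)$, and $J_L\to H+sb$ pointwise. So $\inf J_L\to\Phi(s)$. Given $\varepsilon>0$, it follows that for all large $L$ every minimizing sequence of $J_L$ eventually lies in the set $\{J_L\le\Phi(s)+\varepsilon\}$. Any $a$ in this set satisfies
\[
0\le b_L(a)-b(a)\le\varepsilon/s,\qquad \Phi(s+r)\le\Phi(s)+\varepsilon+r\,b(a)\quad\text{for all }r\in\mathbb R .
\]
Taking $r=\pm\sqrt\varepsilon$ shows that $b(a)\to\Phi'(s)$ as $\varepsilon\to0$, uniformly in $L$ and in such $a$. Since $b\le b_{L'}\le b_L$, the same is true of $b_{L'}(a)=d(a,z)-L'$. Therefore
\[
G^\pm(1+s/L)=(1+s/L)^\gamma\bigl(L'+\Phi'(s)+o(1)\bigr)=L'+\Phi'(s)+cs+o(1).
\]
By \eqref{ends} and the choice of $s_1$ and $s_2$, Lemma \ref{reduction} applies with $t^*=1+s_1/L$ when $L$ is large. This contradicts the hypothesis.
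\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-straight}]
\emph{Step 1: Hilbert spaces.} For $\gamma=1/2$ this step is Lemma 3.2 of \cite{rice}. Without noise, $\cS^k_{0,n}$ is proportional to $\|M(t)\|/[t(1-t)]^{1-\gamma}$ at $t=k/n$. Here $M$ is the centred partial sum process, which is affine between change points and vanishes at $0$ and $1$. Let $K$ be the largest value of this ratio at a change point. The function $\|M(t)\|-K[t(1-t)]^{1-\gamma}$ is convex on each segment and nonpositive at its ends. So some change point is a maximizer, and no configuration is misleading.

In Steps 2--4, let $\X$ be straight with no misleading configuration having at most three changes.

\emph{Step 2: Busemann functions are affine on lines.} Suppose that $b_\tau$ is not convex on some line. Then its graph rises strictly above one of its chords. After shifting, and reversing the line if necessary, the chord starts at $0$ and has slope $-c\le0$. The inequality of Lemma \ref{two} holds for this $c$, and if $c=0$ it persists for small positive $c$. This is a contradiction, so $b_\tau$ is convex on every line.

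On the other hand, letting $s\to\infty$ in \eqref{key} and \eqref{lower} gives $b_\tau(x)+b_\tau(y)\le2b_\tau(o)$. Being continuous, $b_\tau$ is therefore affine on every line.

\emph{Step 3: $\X$ is a Banach space.} Fix $a_0\in\X$. Map $a$ to $(b_\tau(a)-b_\tau(a_0))_\tau$, an element of the space of bounded functions on the set of rays, with the supremum norm. This map is $1$-Lipschitz. It is isometric, because a ray from $a$ through $a'$ has $b_\tau(a)-b_\tau(a')=d(a,a')$. By Step 2, its image contains the whole affine line through any two of its points. The image also contains $0$, so it is a linear subspace, and it is complete. We identify $\X$ with this Banach space. Each Busemann function is a coordinate plus a constant, and so is an affine functional.

\emph{Step 4: the parallelogram law.} Let $f$ be a functional of norm one with $f(w)=1$ for some unit vector $w$, and let $\tau(s)=sw$. From $\|Lw-a\|-L\ge-f(a)$ we get $b_\tau\ge-f$. Both sides are linear, so $b_\tau=-f$.

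Take $y=-x$, so that $o=0$, and put $H^*(g)=\sup_a\{g(a)-H(a)\}$ for $g$ in the dual space. Then \eqref{key} says that
\begin{equation}\label{dual}
H^*(g)\ge\|g\|^2/2
\end{equation}
whenever $g$ attains its norm. Such functionals are dense in the dual of any real Banach space \citep{bishopphelps}. Since $H(a)\ge(\|a\|^2-\|x\|^2)/2$, the nonnegative convex function $H^*$ is bounded on bounded sets, and hence continuous. So \eqref{dual} holds for all $g$.

Given $a$, let $g$ be a subgradient at $a$ of the continuous convex function $H$. Then
\[
H(a)=g(a)-H^*(g)\le\|g\|\,\|a\|-\|g\|^2/2\le\|a\|^2/2 .
\]
This says that $\|a+x\|^2+\|a-x\|^2\le2\|a\|^2+2\|x\|^2$ for all $a$ and $x$. Applying it to the pair $a+x$, $a-x$ gives the reverse inequality. A norm that satisfies the parallelogram law comes from an inner product, so $\X$ is a Hilbert space.

\emph{Step 5: two changes do not always suffice.} On $\mathbb R^2$ let $\|a\|^2=|a|^2+\varepsilon a_1^4/|a|^2$, where $|\cdot|$ is the Euclidean norm. The gradient of $\|\cdot\|^2/2$ differs from the identity by a map that vanishes at $0$ and has Lipschitz constant $O(\varepsilon)$. For small $\varepsilon>0$ we thus obtain a uniformly convex norm which is not Euclidean.

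Consider noiseless data with $m\le2$. Between two change points, both sample means are means of two-point measures. They are therefore linear averages, and the argument of Step 1 applies on that segment.

For $k>v_m$, translate so that $\mu_m=0$, and put $s=v_m/k$, $A=\bar X_{0,k}$ and $A_0=\bar X_{0,v_m}$. Subtracting the first order conditions for $A$ and $A_0$ gives
\[
\|A-sA_0\|\le C\varepsilon\bigl(s\|A-A_0\|+(1-s)\|A\|\bigr)\le C\varepsilon\bigl(\|A-sA_0\|+2s(1-s)\|A_0\|\bigr)
\]
with an absolute constant $C$. If $\varepsilon$ is small in terms of $\gamma$, it follows that
\[
\|A\|\le s\bigl(1+(1-\gamma)(1-s)\bigr)\|A_0\|\le s^\gamma\|A_0\| .
\]
Hence $\cS^k_{0,n}\le\cS^{v_m}_{0,n}$. The case $k<v_1$ is symmetric. So this space has no misleading configuration with fewer than three changes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-manifold}]
Closed bounded sets are compact, so a two-point measure is well posed whenever its points are joined by a unique minimizing geodesic. By \cite{bishop}, the points joined to a given point $q$ by at least two minimizing geodesics are dense in the cut locus of $q$. Thus, if minimizing geodesics are always unique, all cut loci are empty and all geodesics are lines. The manifold is then straight, and Theorem \ref{thm-straight} applies.

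Otherwise there are distinct unit speed minimizing geodesics $\sigma,\tilde\sigma$ from some $q$ to some $z$, of length $r$. Put $\beta=\langle\sigma'(0),\tilde\sigma'(0)\rangle<1$, and extend $\sigma$ backwards. The function $d(\cdot,\tilde\sigma(r/2))+r/2$ dominates $d(\cdot,z)$ and is smooth near $q$, with gradient $-\tilde\sigma'(0)$ at $q$. Hence
\[
d(\sigma(-\varepsilon),z)\le r+\beta\varepsilon+o(\varepsilon).
\]

Choose $\lambda\in(\gamma r,r)$ with $\beta\lambda<\gamma r$. The point $\sigma(\lambda)$ is not a cut point of $q$, so $q$ is not a cut point of $\sigma(\lambda)$. For small $\varepsilon$, therefore, $\sigma|_{[-\varepsilon,\lambda]}$ is the unique minimizing geodesic between its ends.

Take the pattern with points $\sigma(-\varepsilon),\sigma(\lambda),z$ and $t_1=\lambda/(\lambda+\varepsilon)$. For $t\ge t_1$ the minimizer of $F_t$ is $\sigma(\lambda-\lambda/t)$. Thus $G(1)=r$, while for small $\varepsilon$
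\[
G(t_1)\le r+(\beta-\gamma r/\lambda)\varepsilon+o(\varepsilon)<r .
\]
For $t\ge1$ we have $G(t)=t^\gamma(r-\lambda+\lambda/t)$, whose right derivative at $1$ is $\gamma r-\lambda<0$. Taking $t_2$ slightly larger than $1$, Lemma \ref{reduction} applies with $t^*=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{examples}]
On the sphere, the Fr\'echet function of a finite sample depends only on the projection of $a$ onto the span of the sample, so means exist. For two points that are not antipodal, the projections of a minimizing sequence converge to the mean. The mean has norm one, so the sequence itself converges. The preceding construction now applies with $z=-q$, $r=\pi$ and $\beta=-1$.

The Bures--Wasserstein metric is the quadratic Wasserstein distance between centred Gaussian laws \citep[see][]{bhatia}:
\[
d(\Sigma,\Sigma')^2=\tr\Sigma+\tr\Sigma'-2\tr(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}.
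\]
Closed bounded sets are compact, and Wasserstein geodesics between absolutely continuous laws are unique. So measures on two nonsingular matrices are well posed. The curves
\[
\tau(s)=\frac{s^2}{2}I,\qquad \sigma(s)=\begin{pmatrix}(1+s)^2&\frac35(1+s)\\[2pt] \frac35(1+s)&1\end{pmatrix}
\]
are rays, since positive diagonal linear maps are optimal transports. The formula for $d$ gives $b_\tau(\Sigma)=-\tr\Sigma^{1/2}/\sqrt2$. Using $(\tr\Sigma^{1/2})^2=\tr\Sigma+2\sqrt{\det\Sigma}$, we find
\[
b_\tau(\sigma(s))=-2^{-1/2}\sqrt{(s+9/5)^2+9/25}.
\]
This is decreasing and strictly concave. Lemma \ref{two} applies, with $-c$ the slope of the chord over $[0,1]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-local}}

From now on $\gamma=1/2$, and $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. Let $\nu_{l,u}$ be the Fr\'echet mean of the average of the laws of $X_{l+1},\dots,X_u$, and put
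\[
\Theta^k_{l,u}=\sqrt{\frac{(k-l)(u-k)}{u-l}}\;d(\nu_{l,k},\nu_{k,u}),\qquad \Theta_{l,u}=\max_{l<k<u}\Theta^k_{l,u}.
\]

In normal coordinates at $p$, let $\Gamma(a,x)=d(a,x)^2-|a-x|^2$. This function is smooth near $(0,0)$ and has zero Hessian at $(0,0)$. It vanishes together with its gradient on the diagonal. Multiply distances and coordinates by $1/\epsilon$, which changes $\Delta$ and $\xi_n$ only by a constant factor. The data now lie in the unit ball. For $|a|,|x|\le3$, the second and third derivatives of $\Gamma$ are $O(\epsilon)$, and
\begin{equation}\label{gamma}
\Gamma=O(\epsilon|a-x|^2),\qquad\nabla\Gamma=O(\epsilon|a-x|).
\end{equation}
Constants in $O(\cdot)$ in this subsection depend only on the manifold and $p$, and we take $\epsilon$ small in terms of them.

For a law $P$ on the unit ball, put $\phi_P(a)=\frac12\int d(a,x)^2P(dx)$. Comparison with $\phi_P(0)$ shows that its minimizers lie in $\{|a|\le2\}$. On $\{|a|\le3\}$ we have $\nabla^2\phi_P=I+O(\epsilon)$ and $\nabla^3\phi_P=O(\epsilon)$. So the mean $\mu_P$ is unique, and
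\begin{equation}\label{grad}
\nabla\phi_P(a)=a-\mu_P+O(\epsilon|a-\mu_P|).
\end{equation}

\begin{lemma}\label{noise}
In the setting of Theorem \ref{thm-local} or Theorem \ref{thm-hyp}, there is a $C$ such that $Pr(\mathcal A_n)\to1$, where
\[
\mathcal A_n=\Bigl\{\max_{0\le l<k<u\le n}|\cS^k_{l,u}-\Theta^k_{l,u}|\le C\sqrt{\log n}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Fix $l<k$, and let $Z_i$ be the gradient of $\frac12d(\cdot,X_i)^2$ at $\nu_{l,k}$. The vectors $Z_{l+1},\dots,Z_k$ are independent and uniformly bounded, and their expectations sum to zero. We have
\[
d(\bar X_{l,k},\nu_{l,k})\le\frac{2}{k-l}\Bigl|\sum_{l<i\le k}Z_i\Bigr| .
\]
In the small ball this follows from \eqref{grad} for the empirical law. In $\mathbb H^3$ it holds because the Hessian of $\frac12d(\cdot,x)^2$ is at least the identity. Apply Hoeffding's inequality to each coordinate and take a union bound. With probability tending to one, $d(\bar X_{l,k},\nu_{l,k})\le C\sqrt{\log n/(k-l)}$ for all $l<k$. The weight in $\Theta^k_{l,u}$ is at most $\sqrt{\min(k-l,u-k)}$, so the triangle inequality completes the proof.
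\end{proof}

\begin{lemma}\label{size}
In the setting of Theorem \ref{thm-local}, the following hold for large $n$.
\begin{enumerate}
\item[(a)] $\Theta^k_{l,u}\le C\sqrt{\min(k-l,u-k)}$.
\item[(b)] If every change point in $(l,u)$ is within $f_n$ of $l$ or $u$, then $\Theta_{l,u}\le C\sqrt{f_n}$.
\item[(c)] If $l+\delta_n/2\le v_j\le u-\delta_n/2$ for some $j$, then $\Theta_{l,u}\ge c\,\delta_n/\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because all means lie in a bounded set. Let $g_i=\nabla\phi_P(\nu_{l,u})$ with $P$ the law of $X_i$, and let $M_k=\sum_{l<i\le k}g_i$, so that $M_u=0$. By \eqref{grad},
\[
\nu_{l,u}-\nu_{l,k}=\frac{M_k+O(\epsilon|M_k|)}{k-l},\qquad \nu_{k,u}-\nu_{l,u}=\frac{M_k+O(\epsilon|M_k|)}{u-k}.
\]
Hence $\Theta^k_{l,u}$ is within a factor $2$ of $|M_k|\sqrt{(u-l)/((k-l)(u-k))}$, the Euclidean CUSUM statistic of the bounded sequence $(g_i)$.

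This statistic has the form $|\sum w_ig_i|$ with $\sum w_i=0$ and $\sum w_i^2=1$. In (b), $g_i$ is constant apart from at most $2f_n$ indices, so the Cauchy--Schwarz inequality gives the bound.

In (c), one of $\mu_{j-1},\mu_j$ is at distance at least $\Delta/2$ from $\nu_{l,u}$. On that side of $v_j$, by \eqref{grad}, $g_i$ is a constant of norm at least $\Delta/4$ for at least $\lfloor\delta_n/2\rfloor$ consecutive indices. So $\max_k|M_k|\ge c\delta_n$, and the factor multiplying $|M_k|$ is at least $2/\sqrt n$.
\end{proof}

\begin{lemma}\label{drop}
In the setting of Theorem \ref{thm-local}, let $l\le k_1<k_2\le u$, with no change point in $(k_1,k_2)$. Then for $k_1<k<k_2$,
\[
\Theta^k_{l,u}\le\Theta_{l,u}\exp\left(-\frac{(k-k_1)(k_2-k)}{8(u-l)^2}\right).
\]
\end{lemma}

\begin{proof}
Rescale $[l,u]$ to $[0,1]$, so that $k_1,k_2$ become $t_1,t_2$. Let $A(t)$ and $B(t)$ be the population means to the left and right of a real split $t$. Put
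\[
w=t(1-t),\qquad F(t)=w\,d(A(t),B(t))^2 .
\]
Then $F$ is continuous, $F(0)=F(1)=0$, and $(\Theta^k_{l,u})^2=(u-l)F(t)$ at grid points. Let $P$ be the law of the observations on $(t_1,t_2)$, and put $x=A-\mu_P$, $y=B-\mu_P$ and $V=|x|^2+|y|^2$.

The mean $A$ solves $\nabla\Psi_t(A)=0$, where $\Psi_t$ is the integral over $[0,t]$ of the functions $\phi$ of the successive laws. Here $\nabla^2\Psi_t=t(I+O(\epsilon))$ and $\nabla^3\Psi_t=O(\epsilon t)$, and $\partial_t\Psi_t=\phi_P$ on $(t_1,t_2)$. Implicit differentiation gives
\[
\nabla^2\Psi_t\,A'+\nabla\phi_P(A)=0,\qquad \nabla^2\Psi_t\,A''+\nabla^3\Psi_t[A',A']+2\nabla^2\phi_P\,A'=0 .
\]
Using \eqref{grad} and $|x|,|y|\le4$, and treating $B$ in the same way, we obtain
\begin{align*}
tA'&=-x+O(\epsilon|x|),& t^2A''&=2x+O(\epsilon|x|),\\
(1-t)B'&=y+O(\epsilon|y|),& (1-t)^2B''&=2y+O(\epsilon|y|).
\end{align*}
Now $d(A,B)^2=|x-y|^2+\Gamma(A,B)$. By \eqref{gamma}, the term $\Gamma$ and the errors above contribute $O(\epsilon V/w^j)$ to its $j$th derivative, for $j=0,1,2$. Computing the main terms gives
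\[
F'=|y|^2-|x|^2+O(\epsilon V),\qquad F''=\frac{2|x|^2}{t}+\frac{2|y|^2}{1-t}+O(\epsilon V/w),
\]
and also $F\le V$.

Suppose that $F(t)\exp((t-t_1)(t_2-t)/4)$ has a positive local maximum in $(t_1,t_2)$. At that point $|F'|\le F/4$ and $(\log F)''\le1/2$. The first inequality gives $\bigl||y|^2-|x|^2\bigr|\le V/2$, so $|x|^2$ and $|y|^2$ are both at least $V/4$. Hence $F''\ge V/(4w)\ge F$, and $(\log F)''\ge15/16$, a contradiction. The maximum over $[t_1,t_2]$ is therefore attained at an end, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-local}]
We follow the induction of \cite{venkatraman} and \cite{rice}, working on $\mathcal A_n$ with $n$ large. The assumptions give $\sqrt{f_n}=o(\xi_n)$ and $\xi_n=o(\delta_n/\sqrt n)$. Suppose that a call has $|l-v_i|\le f_n$ and $|u-v_j|\le f_n$ for some $i<j$, as the first call does. If $j=i+1$, it stops by Lemma \ref{size}(b).

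If $j>i+1$, then by Lemma \ref{size}(c) it records a point $\hat k$, and
\[
\Theta^{\hat k}_{l,u}\ge\Theta_{l,u}-C\sqrt{\log n}\ge c\,\delta_n/\sqrt n .
\]
By Lemma \ref{size}(a), $\hat k$ is at distance at least $c\delta_n^2/n>3f_n$ from $l$ and $u$. So it lies in an interval $[k_1,k_2]=[v_s,v_{s+1}]\cap[l,u]$ with $i\le s<j$, whose length is at least $\delta_n/2$. Lemma \ref{drop} gives $(\hat k-k_1)(k_2-\hat k)\le Cn^2\sqrt{\log n}/\Theta_{l,u}$. Therefore
\[
\min(\hat k-k_1,\,k_2-\hat k)\le Cn^{1/2+2\omega}\sqrt{\log n}=o(f_n).
\]
The nearer end is then more than $f_n$ from $l$ and $u$, so it is one of $v_{i+1},\dots,v_{j-1}$. Both new calls satisfy the induction hypothesis. Thus each change point is estimated exactly once, within $f_n$, and nothing else is recorded. Lemma \ref{noise} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm-hyp}}

Put $h=1+2\kappa/3$ and $v=\lfloor n\theta\rfloor$.

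\begin{lemma}\label{radial}
If $d(a,\nu_i)=r$, then $\frac12\mathbb E\,d(a,X_i)^2=r^2/2+\kappa\,r\coth r+\mathrm{const}$. The derivative $\psi(r)$ of this function satisfies $\psi'(0)=h$ and
\begin{equation}\label{psi}
r\le\psi(r)\le\min(hr,\ r+\kappa).
\end{equation}
\end{lemma}

\begin{proof}
Condition on $R$, and suppose that $r,R>0$; the other cases follow by continuity. By the hyperbolic law of cosines, $s=d(a,X_i)$ satisfies $\cosh s=\cosh r\cosh R-U\sinh r\sinh R$, where $U$ is uniform on $[-1,1]$. So $s$ has density $\sinh s/(2\sinh r\sinh R)$ on $[|r-R|,r+R]$. A primitive of $s^2\sinh s$ is $(s^2+2)\cosh s-2s\sinh s$, which gives
\[
\mathbb E[s^2\mid R]=r^2+R^2+2(r\coth r-1)(R\coth R-1).
\]
This proves the formula. The expansion $r\coth r=1+\sum_{j\ge1}2r^2/(r^2+\pi^2j^2)$ shows that $0\le(r\coth r)'\le2r/3$ and that $\psi'(0)=h$. Finally $(r\coth r)'\le1$, because $r\coth r-r=2r/(\exp(2r)-1)$ is decreasing.
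\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-hyp}]
We work on $\mathcal A_n$ with $n$ large, so that calls without a change point stop. Let $l<v<u$, and put $N=v-l$ and $N'=u-v$.

For $k=v+sN\ge v$ we have $\nu_{k,u}=\mu_1$. The function in Lemma \ref{radial} is strictly increasing, so $\nu_{l,k}$ lies on the geodesic segment from $\mu_0$ to $\mu_1$. Its distance $r=r(s)$ from $\mu_1$ solves $\psi(D-r)=s\psi(r)$. By Lemma \ref{radial},
\begin{equation}\label{rbounds}
r(s)\le\frac{D}{1+s/h},\qquad r(s)\le\frac{D+\kappa}{1+s},\qquad r'(0)=-\frac{\psi(D)}h\ge-\frac{D+\kappa}{h}.
\end{equation}
Moreover $\Theta^v_{l,u}=D\sqrt{NN'/(N+N')}$, and
\[
Q(s):=\left(\frac{\Theta^k_{l,u}}{\Theta^v_{l,u}}\right)^2=(1+s)\left(1-\frac{sN}{N'}\right)\frac{r(s)^2}{D^2}.
\]
For $k<v$ the same formulas hold with $N$ and $N'$ exchanged. The first bound in \eqref{rbounds} gives $Q\le h$, so
\begin{equation}\label{height}
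D\sqrt{\min(N,N')/2}\le\Theta_{l,u}\le D\sqrt{h\min(N,N')} .
\end{equation}
Let $\lambda_0=\min(\theta,1-\theta)/\max(\theta,1-\theta)$. The conditions in (i) and (ii) are equivalent to $\lambda_0>1-2/h$ and $\lambda_0<1-2/h$, respectively.

(i) In the first call, both $N/N'$ and $N'/N$ exceed $1-2/h+c$, and $s$ is bounded. Hence, on either side of $v$,
\[
Q(s)\le\frac{1+(2/h-c)s}{(1+s/h)^2}\le1-c'\,\frac{|k-v|}{n}
\]
for some $c'>0$. Since $\Theta^v_{0,n}\ge c\sqrt n$, this call records a point $\hat k$ with $|\hat k-v|\le C\sqrt{n\log n}\le f_n$. By \eqref{height}, the statistics in the next two calls are $O((n\log n)^{1/4})=o(\xi_n)$, so both stop.

(ii) Fix $\lambda\in(\lambda_0,1-2/h)$, and let $D$ be so large that
\[
(1+\kappa/D)^2\le1+\lambda,\qquad 1-\lambda-2(1+\kappa/D)/h>0 .
\]
Consider a call with $l<v<u$ in which the shorter side of $v$ is at most $\lambda$ times the longer, as in the first call. By symmetry, suppose that $N\le\lambda N'$.

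We have $Q(s)\ge(1+s)(1-\lambda s)r(s)^2/D^2$. The right side equals $1$ at $s=0$, and by \eqref{rbounds} its derivative there is positive. So there are $\alpha>0$ and an open interval $I\subset(0,\lambda)$, not depending on the call, such that $Q\ge1+3\alpha$ on $I$. Three ranges of $k$ give smaller values:
\begin{itemize}
\item for $k\le v$, $\Theta^k_{l,u}\le D\sqrt{(k-l)(u-k)/(u-l)}\le\Theta^v_{l,u}$;
\item for $0\le s\le\alpha$, $Q(s)\le1+\alpha$;
\item for $s\ge\lambda$, $Q(s)\le(1+\kappa/D)^2/(1+s)\le1$, by \eqref{rbounds}.
\end{itemize}

By \eqref{height}, the call records a point if $N\ge C\xi_n^2$ and stops if $N\le c\xi_n^2$. Whenever it records a point, therefore, $N>c\xi_n^2$. Then $I$ contains a multiple of $1/N$, and the error in $\mathcal A_n$ is $o(\Theta^v_{l,u})$, uniformly over such calls. It follows that $\hat k=v+sN$ with $\alpha<s<\lambda$.

The new call that contains $v$ has sides $sN$ and $N$, so it is again of the kind considered. Thus each cut multiplies the shorter side by a factor between $\alpha$ and $\lambda$. That side starts at order $n$, and the recursion ends when it reaches order $\xi_n^2$. Hence $\hat m_n$ lies between two constant multiples of $\log(n/\xi_n^2)$, which is of order $\log n$ by Assumption \ref{threshold}.

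Finally, $\kappa|\theta-1/2|<3/4$ holds for all $\theta\in(0,1)$ if $\kappa\le3/2$, and otherwise (ii) applies to some $\theta$.
\end{proof}

\end{document}
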